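\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{\textbf{Mechanism Design with Limited Foresight:\\ When One Step Is Enough}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Obvious dominance asks a player to plan all of her future moves, and strong-obvious dominance asks her to plan none. \citet{xiong} characterizes implementation under each by a canonical operator defined on primitives. We study the concepts in between, the $k$-step dominance of \citet{pt}, when outcomes are private, i.e., when any combination of individual outcomes can be delivered off the equilibrium path. We obtain two results. First, if every agent's set of utility functions is convex, of any dimension, then every obviously strategyproof social choice function with finite range can be implemented with one step of foresight. Hence a single canonical operator characterizes all levels $k\geq 1$. The same holds for unrestricted and for single-peaked rankings of finitely many alternatives. On convex domains, finite range can be replaced by a compact convex outcome space with continuous affine utilities. Second, on general finite domains, $k$-step implementability is NP-complete for every fixed $k\geq 1$, already with two agents. With at most $N$ types per agent, it is NP-hard to tell whether one step suffices or $(1-\varepsilon)N$ steps are needed. Both results extend to arbitrary outcome spaces if players disregard actions that no type of their opponents takes.
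\end{abstract}

\section{Introduction}

Obvious dominance \citep{li} frees a player from reasoning about her opponents. In return, she must be able to plan her own moves to the end of the game.

Familiar sequential-move mechanisms ask for much less. A bidder in an English auction can justify staying in by a plan to quit at her next move, whether or not she later carries that plan out. \citet{pt} turn this observation into a hierarchy of solution concepts. Under \emph{$k$-step dominance}, a player plans her next $k$ moves and expects the worst from everything else. The case $k=0$ is strong-obvious dominance, and unlimited $k$ gives obvious dominance. We ask:
\begin{equation}
\left(\begin{array}{c}
\text{which social choice functions can be implemented with $k$ steps of foresight,}\\
\text{and can the answer be read off the primitives?}
\end{array}\right) \label{question}
\end{equation}

The two ends of the hierarchy are understood. \citet{xiong} attaches to each of them a canonical operator, which describes the fastest way for players to disclose their types. He proves that a social choice function is implementable exactly when this operator is achievable. For obvious dominance and finite type spaces, \citet{gl} give a polynomial-time algorithm of the same kind.

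Less is known in between. \citet{pt} show that the levels of the hierarchy are distinct when scarce objects are allocated without transfers. They also show that all levels $k\geq1$ coincide in binary allocation problems with transfers, and this is the result closest to ours. \citet{fv} study a more demanding variant, in which a player's plan must be her true strategy, and characterize it for binary allocation. We know of no general answer to (\ref{question}) for any finite $k\geq 1$.

The obstacle is that the revelation principles for obvious dominance (\citealp{bg,ag,mac,xiong}) begin by deleting all actions that no type takes. With limited foresight this step is not available, because a plan may rely on exactly such an action. We therefore add one object to the process of disclosure: at each move, a menu of \emph{exits}, which no type takes but any type may plan to take. Theorem \ref{thm:rp} shows that nothing else is needed in two settings. In the first, outcomes are \emph{private}: the designer can deliver any combination of individual outcomes, perhaps at a cost that is never incurred in equilibrium. In the second, outcomes are arbitrary, but a player disregards actions that no type of her opponents takes. We call this weaker concept \emph{$k$-step dominance*}.

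We then prove two results for both settings. The first is that, on the standard domains of mechanism design, foresight beyond one step has no value to the designer (Theorem \ref{thm:collapse}). For social choice functions with finite range, this holds on every convex set of utility functions, in any dimension, and for unrestricted or single-peaked rankings of finitely many alternatives. If the outcome space is compact and convex and utilities are continuous and affine, it holds for any range, on convex domains and on all one-dimensional domains. In these cases, Xiong's operator for obvious dominance answers (\ref{question}) for every $k\geq1$.

The second result is that, on general finite domains, no efficiently checkable condition answers (\ref{question}), unless $\mathrm{P}=\mathrm{NP}$. Implementability is NP-complete for every fixed $k\geq 1$, even with two agents and even if the social choice function is known to be obviously strategyproof. Moreover, it is NP-hard to distinguish one step from almost as many steps as there are types (Theorem \ref{thm:hard}).

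We do not characterize unstarred $k$-step dominance when goods are scarce even off the equilibrium path. In particular, our results do not contain the binary allocation theorem of \citet{pt}, which allows such constraints.

Section \ref{sec:summary} explains the ideas, and Section \ref{sec:model} sets up the model. Section \ref{sec:simplified} recalls the theory for obvious dominance, and Section \ref{sec:tools} introduces exits. Sections \ref{sec:convex} and \ref{sec:general} contain the two results. Section \ref{sec:conclusion} concludes.

\section{Limited foresight: a conceptual summary}\label{sec:summary}

Take a mechanism in which players disclose their types gradually and truth-telling is obviously dominant. Suppose that type $t$ of some player answers a question truthfully, and thereby gives up a branch of the game whose best case for her is $x$. Truth-telling will bring her at least $x$ in the end, but it may take many more moves to get there. If she looks only one move ahead, we need to promise her something at her next move.

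The natural promise is $x$ itself. However, $x$ was only the best case of the other branch. A type $s$ who is supposed to choose that branch may be far from sure of getting it. Once $x$ is offered to those who answer like $t$, it is no longer obvious to $s$ that she should tell the truth. So an exit $z$ has to meet two requirements:
\begin{equation}
\left(\begin{array}{c}
\text{type $t$ likes $z$ at least as much as $x$, and}\\
\text{no type likes $z$ better than her own worst case under truth-telling.}
\end{array}\right) \label{sandwich}
\end{equation}
Furthermore, an exit added to one branch becomes something that the types in other branches give up, so they in turn need better exits.

Obvious dominance provides, for each type separately, a utility level between what she gives up and what she gets. Condition (\ref{sandwich}) asks for more, namely an outcome that suits all types at once. Our main observation is that convexity supplies it. Between a type who gives one answer and a type who gives another lie intermediate types, and each of them must also have an obviously dominant answer. This forces the existence of $z$, and $z$ can be built from outcomes that were already possible. The latter fact stops the demand for ever better exits.

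On a general finite domain the intermediate types are missing. Then separating a type early may rule out an exit that another type will need. Faster disclosure is no longer better, and the designer faces a combinatorial choice.

\section{Model}\label{sec:model}

Let $\I$ be a finite set of agents, $\Theta=\times_{i\in\I}\Theta_i$ a finite or infinite set of states, and $\X$ a set of outcomes. Type $t\in\Theta_i$ has the utility function $u_i^t:\X\to\mathbb{R}$. A social choice function (SCF) is a map $f:\Theta\to\X$. When agent $i$ is clear from the context, we use $s,t,b$ for her types and $\omega$ for an element of $\Theta_{-i}$. We then write $u^t$ for $u_i^t$, and $\succsim_t$ and $\succ_t$ for the preferences of $t$. The symbol $\subset$ denotes weak inclusion.

\begin{define}\label{def:private}
Outcomes are private if, for every $(x^i)_{i\in\I}\in\X^{\I}$, there is $x\in\X$ such that $u_i^t(x)=u_i^t(x^i)$ for all $i\in\I$ and $t\in\Theta_i$.
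\end{define}

This holds if $\X=\times_{i}\X_i$ and each agent cares only about her own coordinate. Examples are a seller who can produce any order at finite cost, and cost sharing when a deficit is possible off the equilibrium path. The SCF itself may satisfy any capacity or budget constraint.

\subsection{Mechanisms and strategies}

We use the games of \citet{xiong}. A mechanism $G$ is an extensive game form with perfect recall, no chance moves, arbitrary action sets, and a finite bound on the length of histories. Every terminal history carries an outcome.\footnote{\citet{pt} use finite games and allow moves of Nature, which players treat like moves of opponents. Fixing one realization of these moves preserves dominance, so they do not help to implement a deterministic SCF.} A behavior strategy of agent $i$ selects one action at each of her information sets. A strategy $S_i$ assigns a behavior strategy $S_i(t)$ to each type $t$. A profile $S$ \emph{implements} $f$ if the play of $S(\theta)$ ends in $f(\theta)$ for every $\theta$.

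\subsection{Solution concepts}

Fix $G$, $S$, an agent $i$ and a type $t$. An information set $J$ of $i$ is \emph{reached by $t$} if it contains a history along which $i$ has played $S_i(t)$. A terminal history \emph{deviates at $J$} if it passes through $J$ and $i$ does not take the action of $S_i(t)$ there. A \emph{plan at $J$} is a behavior strategy of $i$ that agrees with $S_i(t)$ at $J$. A terminal history \emph{follows the plan for $k$ steps} if it passes through $J$ and $i$ obeys the plan at $J$ and at her next $k$ moves (or at all her remaining moves, if there are fewer).

\begin{define}[\citealp{pt}]\label{def:kstep}
Let $k\geq0$ be an integer. The profile $S$ is $k$-step dominant if, for every agent $i$, type $t$ and information set $J$ reached by $t$, there is a plan at $J$ such that $t$ weakly prefers every terminal history that follows the plan for $k$ steps to every terminal history that deviates at $J$.
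\end{define}

Plans made at different information sets need not agree. Strong-obvious dominance is the case $k=0$. Obvious dominance is the case in which the plan is $S_i(t)$ itself and is followed to the end.

Call a history \emph{$i$-admissible} if, for some $\omega\in\Theta_{-i}$, all moves of $i$'s opponents along it are those of $S_{-i}(\omega)$. The profile $S$ is \emph{$k$-step dominant*} if it satisfies Definition \ref{def:kstep} when, for each agent $i$, only $i$-admissible histories are considered. The star is borrowed from Xiong's weak dominance*, which treats opponents in the same way. Here, however, the agent's own deviations remain unrestricted.

\subsection{Implementation}

An SCF is \emph{$k$-step implementable} if some $k$-step dominant profile in some mechanism implements it. The terms \emph{$k$-step* implementable} and \emph{obviously strategyproof} (OSP) are defined in the same way from $k$-step dominance* and obvious dominance. Directly from the definitions, $k$-step implementability implies $k$-step* implementability, and both are preserved when $k$ increases.

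\section{Games and strategies simplified}\label{sec:simplified}

\begin{define}
A disclosure tree for $f$ is a rooted tree of bounded depth in which each node $h$ carries a non-empty product set $E^h\subset\Theta$, such that:
\begin{enumerate}
\item[(i)] the root carries $\Theta$, and $f$ is constant on $E^h$ whenever $h$ is terminal;
\item[(ii)] each non-terminal node $h$ belongs to one agent $i$; its children $h'$ satisfy $E^{h'}_{-i}=E^h_{-i}$, and their sets $E^{h'}_i$, called cells, partition $E^h_i$.
\end{enumerate}
\end{define}

A node may have a single child. If $h$ belongs to $i$ and $t\in E^h_i$, let $h[t]$ be the child whose cell contains $t$. The tree is \emph{obvious} if, at every node $h$ of every agent $i$,
\begin{equation}
f(t,\omega)\succsim_t f(b,\omega')\quad\text{for all $t,b\in E_i^h$ in different cells and all }\omega,\omega'\in E^h_{-i}. \label{obvious}
\end{equation}

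Xiong's canonical operator for obvious dominance, which we denote by $\gamma^f$, is defined as follows. Given a product set $E$, join $t,b\in E_i$ by an undirected edge if $f(b,\omega')\succ_t f(t,\omega)$ for some $\omega,\omega'\in E_{-i}$. For $\theta\in E$, let $\gamma^f[E,\theta]$ be the product, over all agents $i$, of the connected component that contains $\theta_i$. The operator is \emph{achievable} if there is a number $n$ such that, for every $\theta$, applying $\gamma^f[\,\cdot\,,\theta]$ to $\Theta$ a total of $n$ times yields $\{\theta\}$.

\begin{lemma}\label{lem:known}
The following are equivalent: (a) $f$ is OSP; (b) $f$ has an obvious disclosure tree; (c) $\gamma^f$ is achievable.
\end{lemma}

This lemma is known. The equivalence of (a) and (b) is due to \citet{bg}, \citet{ag}, \citet{mac} and \citet{pt}; see also \citet[Section 4]{xiong}. The equivalence with (c) is Theorem 4 of \citet{xiong}, and we recall its short proof in Appendix \ref{app:known}.

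We will use two properties of an obvious tree. First, $f$ is strategyproof:
\begin{equation}
f(s,\omega)\succsim_s f(b,\omega)\quad\text{for all }s,b\in\Theta_i\text{ and }\omega\in\Theta_{-i}. \label{sp}
\end{equation}
Indeed, the paths of $(s,\omega)$ and $(b,\omega)$ either coincide or part at a node of $i$. Second, let $C$ be a cell at a node $h$ of $i$. For all $s\in C$, $b\in\Theta_i\setminus C$ and $\omega,\omega'\in E^h_{-i}$,
\begin{equation}
f(s,\omega)\succsim_s f(b,\omega')\quad\text{and}\quad f(b,\omega')\succsim_b f(s,\omega). \label{cross}
\end{equation}
This is (\ref{obvious}) at the node where $s$ and $b$ are separated, which is $h$ or an earlier node.

\section{New tools}\label{sec:tools}

\subsection{Exit schemes}

\begin{define}
An exit scheme for $f$ is a disclosure tree for $f$ together with a set $Z^h\subset\X$, possibly empty, at each non-terminal node $h$.
\end{define}

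The agent who moves at $h$ may take an outcome in $Z^h$ instead of naming a cell. If her opponents never exit, the outcomes that agent $i$ can reach from a node $h$ are
\[
O_i(h)=f(E^h)\ \cup\ \bigcup\{Z^g: g\text{ is a node of $i$ that equals or follows }h\}.
\]

Let $t$ be any type of $i$, let $r\in[-\infty,\infty]$, and let $m\geq0$ be an integer. We define by backward induction when $t$ \emph{secures $r$ in $m$ moves from $h$}.
\begin{enumerate}
\item[(S1)] If $m=0$ or $h$ is terminal, this means that $u^t(x)\geq r$ for all $x\in O_i(h)$.
\item[(S2)] If $m\geq1$ and $h$ belongs to an opponent, it means that $t$ secures $r$ in $m$ moves from every child of $h$.
\item[(S3)] If $m\geq 1$ and $h$ belongs to $i$, it means that $u^t(z)\geq r$ for some $z\in Z^h$, or that $t$ secures $r$ in $m-1$ moves from some child of $h$.
\end{enumerate}
By backward induction, securing is preserved when $m$ rises or $r$ falls, and it implies that $u^t(x)\geq r$ for some $x\in O_i(h)$.

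At a node $h$ of $i$, a truthful type $t\in E^h_i$ gives up the outcomes in
\[
F(h,t)=Z^h\ \cup\ \bigcup\{O_i(h'): h'\text{ is a child of $h$ and }h'\neq h[t]\}.
\]
Let $\lambda(h,t)=\sup\{u^t(x):x\in F(h,t)\}$, with $\sup\varnothing=-\infty$.

\begin{define}
An exit scheme is $k$-consistent if, at every node $h$ of every agent $i$, every $t\in E^h_i$ secures $\lambda(h,t)$ in $k$ moves from $h[t]$.
\end{define}

\subsection{Revelation principle}

\begin{theo}\label{thm:rp}
Let $k\geq0$. An SCF is $k$-step* implementable if and only if it has a $k$-consistent exit scheme. If outcomes are private, these conditions are also equivalent to $k$-step implementability.
\end{theo}

Although plans are not carried out, truth-telling delivers whatever they promise.

\begin{lemma}\label{lem:deliver}
In a $k$-consistent exit scheme, $u^t(f(t,\omega))\geq\lambda(h,t)$ for every node $h$ of every agent $i$ and every $(t,\omega)\in E^h$. In particular, the disclosure tree is obvious.
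\end{lemma}

The proofs are in Appendices \ref{app:rp} and \ref{app:deliver}.

\section{Convex and connected domains: one step is enough}\label{sec:convex}

\subsection{Domains and the main result}

Let $U_i=\{u_i^t:t\in\Theta_i\}$. Besides convexity of $U_i$, we use a weaker, ordinal condition.

Fix agent $i$ and a finite set $Y\subset\X$. Two outcomes are \emph{equivalent} if all types of $i$ are indifferent between them. A type is \emph{strict} if she is indifferent between outcomes in $Y$ only when they are equivalent. Type $t'$ \emph{refines} $t$ if $x\succ_t y$ implies $x\succ_{t'}y$ for all $x,y\in Y$. A \emph{top set} of a type is a set $Q\subset Y$ such that she strictly prefers every element of $Q$ to every element of $Y\setminus Q$.

\begin{define}\label{def:connected}
The domain $\Theta_i$ is connected on $Y$ if:
\begin{enumerate}
\item[(i)] every type is refined by a strict type;
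\item[(ii)] whenever two strict types both strictly prefer $x\in Y$ to every element of $B\subset Y$, they are joined by a finite sequence of strict types in which any two neighbors have a common top set that contains $x$ and is disjoint from $B$.
\end{enumerate}
\end{define}

Condition (ii) is modeled on the path conditions under which local incentive constraints imply global ones (\citealp{carroll,sato,kumar}).

\begin{lemma}\label{lem:examples}
The domain $\Theta_i$ is connected on every finite $Y\subset\X$ in each of two cases.
\begin{enumerate}
\item[(a)] The set $U_i$ is convex.
\item[(b)] There are finitely many equivalence classes of outcomes, all types rank them strictly, and any two of these rankings are joined within the domain by swaps of adjacent classes, with no pair swapped twice.
\end{enumerate}
\end{lemma}

Case (a) includes quasi-linear preferences with any convex set of valuations, such as all additive, all submodular or all monotone valuations. Case (b) includes all strict rankings and all single-peaked rankings \citep{sato}.

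\begin{theo}\label{thm:collapse}
Let $f$ be an SCF, and suppose that each agent $i$ satisfies one of the following.
\begin{enumerate}
\item[(D1)] The range $f(\Theta)$ is finite, and $\Theta_i$ is connected on $f(\Theta)$.
\item[(D2)] The set $\X$ is a compact convex subset of a Hausdorff topological vector space, every function in $U_i$ is continuous and affine, and $U_i$ is convex or contained in a line.
\end{enumerate}
Then, for every $k\geq1$,
\[
f\text{ is $k$-step* implementable}\iff f\text{ is OSP}\iff\gamma^f\text{ is achievable}.
\]
If outcomes are private, these conditions are also equivalent to $k$-step implementability.
\end{theo}

Condition (D2) covers lotteries and divisible goods, and allows $f$ to have infinite range. The remaining level, $k=0$, is treated in Theorem 5 of \citet{xiong}. Theorem \ref{thm:collapse} follows from a stronger fact: we never have to change the way in which types are disclosed.

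\begin{prop}\label{prop:exits}
If each agent satisfies (D1) or (D2), then every obvious disclosure tree for $f$ can be given exits that make it a $1$-consistent exit scheme.
\end{prop}

\subsection{Canonical exits}

Fix an obvious disclosure tree and an agent $i$. For every node $h$, let $Y^h=f(E^h)$ if we use (D1) for this agent, and let $Y^h$ be the closed convex hull of $f(E^h)$ if we use (D2). At a node $h$ of $i$, call an outcome $z$ \emph{safe at $h$} if
\[
z\in Y^h\quad\text{and}\quad f(s,\omega)\succsim_s z\ \text{ for all }(s,\omega)\in E^h.
\]
The canonical exits are
\begin{equation}
Z^h=\{z: z\text{ is safe at $h$ or at an earlier node of }i\}. \label{canonical}
\end{equation}
The next two lemmas establish the formal version of (\ref{sandwich}):
\begin{equation}
\left(\begin{array}{c}
\text{for every node $h$ of $i$, every $t\in E^h_i$, every child $h'\neq h[t]$}\\
\text{and every $x\in f(E^{h'})$, there is $z\in Z^h$ with $z\succsim_t x$.}
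\end{array}\right) \label{cover}
\end{equation}

\begin{lemma}\label{lem:connected}
Under (D1), property (\ref{cover}) holds.
\end{lemma}

\begin{lemma}\label{lem:affine}
Under (D2), property (\ref{cover}) holds.
\end{lemma}

Lemmas \ref{lem:examples}--\ref{lem:affine} are proved in Appendices \ref{app:examples}--\ref{app:affine}.

\subsection{Proofs of Proposition \ref{prop:exits} and Theorem \ref{thm:collapse}}

\noindent\textbf{Proof of Proposition \ref{prop:exits}:} Give every agent the exits (\ref{canonical}). Fix a node $h$ of $i$ and $t\in E^h_i$. If $Z^h$ is empty, then (\ref{cover}) shows that $h$ has a single child, so $\lambda(h,t)=-\infty$ and there is nothing to prove. Otherwise $Z^h$ is finite under (D1) and compact under (D2), so $t$ has a favorite element $z^*\in Z^h$.

We first show that $\lambda(h,t)=u^t(z^*)$. Let $h'\neq h[t]$ be a child of $h$. An exit of $i$ at or after $h'$ either belongs to $Z^h$, or is safe at a node at or after $h'$ and therefore belongs to $Y^{h'}$. Hence $O_i(h')\subset Z^h\cup Y^{h'}$. The supremum of $u^t$ on $Y^{h'}$ equals its supremum on $f(E^{h'})$, which is at most $u^t(z^*)$ by (\ref{cover}). This proves the claim.

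Now follow any path from $h[t]$ until it first meets a node of $i$ or a terminal node. In the first case, $z^*$ is an exit there, by (\ref{canonical}). In the second case, the outcome is $f(t,\omega)$ for some $\omega\in E^h_{-i}$. Since $z^*$ is safe at a node $g$ with $E^h\subset E^g$, we have $f(t,\omega)\succsim_t z^*$. Thus $t$ secures $u^t(z^*)$ in one move from $h[t]$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:collapse}:} If $f$ is $k$-step or $k$-step* implementable, then it has an obvious disclosure tree, by Theorem \ref{thm:rp} and Lemma \ref{lem:deliver}. Conversely, suppose that $f$ has an obvious disclosure tree. By Proposition \ref{prop:exits} and Theorem \ref{thm:rp}, it is $1$-step* implementable, and it is $1$-step implementable if outcomes are private. The same then holds for every $k\geq1$. Lemma \ref{lem:known} completes the proof. $\blacksquare$

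\medskip
If all agents satisfy (D1), all exits lie in the range of $f$. A finite obvious tree then yields a finite mechanism, as in the model of \citet{pt}.

\section{General domains: implementability is hard}\label{sec:general}

In this section $\Theta$ and $\X$ are finite, and an instance lists the utilities and $f$ in full. For such instances, obvious strategyproofness can be decided in polynomial time \citep{gl}. Let $N=\max_i|\Theta_i|$. Every OSP function is $N$-step implementable. Indeed, after we delete the nodes with a single child from an obvious tree, no agent moves more than $N-1$ times, so she can plan to tell the truth to the end.

\begin{theo}\label{thm:hard}
(a) For every fixed $k\geq1$, deciding $k$-step* implementability is NP-complete. So is deciding $k$-step implementability when outcomes are private.

(b) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish SCFs that are $1$-step implementable from SCFs that are not $k$-step* implementable for any $k<(1-\varepsilon)N$.

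Hardness in (a) and (b) holds already for two agents, private outcomes and OSP functions.
\end{theo}

\subsection{The construction}

We reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete \citep{cook}. Take a formula with a set $V$ of variables and non-empty clauses $1,\dots,J$, where $J\geq1$. The two literals of $v\in V$ are $v^+$ and $v^-$. Take also an integer $K\geq1$. The types are
\begin{align*}
\Theta_1&=\{v^+,v^-:v\in V\}\cup\{c_1,\dots,c_K\}\cup\{t_1,\dots,t_J\}\cup\{w,w'\},\\
\Theta_2&=V\cup\{d_1,\dots,d_K\}\cup\{e\}.
\end{align*}
Put $D_0=V$ and $D_q=\{d_q\}$ for $q\geq1$.

Let $\X=\X_1\times\X_2$. The set $\X_1$ consists of a null good $0$, a good $y_\ell$ for each literal $\ell$, and a good $a_\omega$ for each $\omega\in\Theta_2$. The set $\X_2$ consists of a null good $0$ and a good $p_\omega$ for each $\omega\in\Theta_2\setminus\{e\}$. A type has utility $1$ if she receives a good that she \emph{wants}, and utility $0$ otherwise. The tables give these wants and the SCF $f=(f_1,f_2)$. In all unlisted cases the agent receives $0$.

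\begin{center}
\begin{tabular}{|l|l|l|}
\hline
type of agent 1 & wants & receives, when agent 2 has type $\omega$\\ \hline
literal $\ell$ & $y_\ell$ & $y_\ell$ if $\omega\notin V$\\
$c_q$ & $a_{\omega'}$ for $\omega'\in D_{q-1}$ & $a_\omega$ if $\omega\in D_{q-1}$\\
$t_j$ & every $a_{\omega'}$, and $y_\ell$ for $\ell$ in clause $j$ & $a_\omega$\\
$w$ & $a_e$ & $a_\omega$\\
$w'$ & $a_{\omega'}$ for $\omega'\neq e$ & $a_\omega$\\ \hline
\end{tabular}

\medskip
\begin{tabular}{|l|l|l|}
\hline
type of agent 2 & wants & receives, when agent 1 has type $s$\\ \hline
$v\in V$ & $p_v$ & $p_v$ if $s\neq v^+$\\
$d_q$ & $p_{d_q}$ & $p_{d_q}$ if $s=c_q$\\
$e$ & nothing & $p_v$ if $s=v^-$, and $p_{d_q}$ if $s=c_q$\\ \hline
\end{tabular}
\end{center}

The types in $V$ force the designer to separate one literal of each variable early. The types $c_q$ and $d_q$ then force $K$ further rounds. Type $t_j$ needs an exit during these rounds. The types $w$ and $w'$ rule out the goods $a_\omega$, and a literal $\ell$ that was separated early rules out $y_\ell$. So some literal of clause $j$ must be separated late.

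\begin{prop}\label{prop:gap}
The SCF $f$ is OSP and $K$-step implementable. If the formula is satisfiable, $f$ is $1$-step implementable. Otherwise, $f$ is not $(K-1)$-step* implementable, even if $\X$ is enlarged to all lotteries over $\X$, evaluated by expected utility.
\end{prop}

The last clause shows that the assumption on $U_i$ in (D2) cannot be dropped.

\begin{lemma}\label{lem:small}
If $\Theta$ and $\X$ are finite and $f$ has a $k$-consistent exit scheme, then it has one with at most $2|\Theta|(|\I|+1)$ nodes.
\end{lemma}

The proofs are in Appendices \ref{app:gap} and \ref{app:small}.

\subsection{Proof of Theorem \ref{thm:hard}}

By Theorem \ref{thm:rp} and Lemma \ref{lem:small}, implementability is certified by an exit scheme of polynomial size. Its consistency can be checked in polynomial time by (S1)--(S3). Hence both problems in (a) are in NP. Hardness follows from Proposition \ref{prop:gap} with $K=k+1$.

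For (b), let $n_0=2|V|+J+2$ and $K=\lceil n_0/\varepsilon\rceil$. The instance has polynomial size, $N=K+n_0$, and $K\geq(1-\varepsilon)N$. By Proposition \ref{prop:gap}, one step suffices if the formula is satisfiable, and at least $K$ steps are needed otherwise. $\blacksquare$

\section{Conclusion}\label{sec:conclusion}

When outcomes are private, or when players disregard actions that their opponents never take, limited foresight adds only exits to the design of sequential-move games. On the domains of Theorem \ref{thm:collapse}, suitable exits always exist, and one canonical operator serves all levels $k\geq 1$. On general finite domains, deciding whether some disclosure tree admits them is NP-complete.

\appendix
\section{Proofs}

\subsection{Equivalence of (b) and (c) in Lemma \ref{lem:known}}\label{app:known}

Suppose that $\gamma^f$ is achievable. Proceed in rounds. In a round that starts from $E$, each agent in turn names her component in the graph defined by $E$. Types in different components satisfy (\ref{obvious}), and after a bounded number of rounds only singletons remain. This gives an obvious disclosure tree.

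Conversely, take an obvious tree of depth $n$ and a state $\theta$. Let $h$ be a node of $i$, and let $E$ be a product set with $\theta\in E\subset E^h$. By (\ref{obvious}), no edge of the graph on $E_i$ joins different cells at $h$. Hence $\gamma^f[E,\theta]\subset E^{h[\theta_i]}$. After $n$ iterations from $\Theta$, we therefore reach a set on which $f$ is constant. Its graphs have no edges, so one more iteration yields $\{\theta\}$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:rp}}\label{app:rp}

\textbf{From mechanisms to exit schemes.} Let $S$ be $k$-step dominant* in $G$ and implement $f$. For a history $h$, let $E^h$ be the set of states whose play passes through $h$. This is a product set, and the histories with $E^h\neq\varnothing$ form a disclosure tree for $f$. At a node $h$ of $i$, let $Z^h$ be the set of outcomes of those $i$-admissible terminal histories that extend $h$ by an action which no type in $E^h_i$ takes.

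An $i$-admissible history can leave the tree only by an action of $i$. Therefore, for every node $h$,
\begin{equation}
O_i(h)\text{ is the set of outcomes of $i$-admissible terminal histories that extend }h. \label{Oi}
\end{equation}

Fix a node $h$ of $i$ and $t\in E^h_i$. Let $B$ be the plan of $t$ at the information set that contains $h$, and put $r=\lambda(h,t)$. By (\ref{Oi}), every element of $F(h,t)$ is the outcome of an $i$-admissible terminal history that deviates there. Thus the following statement is true for $(g,m)=(h[t],k)$:
\begin{equation}
\left(\begin{array}{c}
\text{every $i$-admissible terminal history that extends $g$, and in which the first}\\
\text{$m$ moves of $i$ from $g$ on obey $B$, gives $t$ a utility of at least $r$.}
\end{array}\right) \label{good}
\end{equation}
We show by backward induction on the node $g$ that (\ref{good}) implies that $t$ secures $r$ in $m$ moves from $g$. If $m=0$ or $g$ is terminal, this follows from (\ref{Oi}). If $g$ belongs to an opponent, (\ref{good}) passes to every child. If $g$ belongs to $i$ and $B$ leads to a child of $g$ in the tree, (\ref{good}) passes to that child with $m-1$ in place of $m$. In the remaining case, $B$ takes an action that no type in $E^g_i$ takes. Pick $\omega\in E^g_{-i}$ and play $B$ against $S_{-i}(\omega)$ from $g$. The outcome lies in $Z^g$, and by (\ref{good}) it gives $t$ at least $r$. Hence the scheme is $k$-consistent.

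\textbf{From exit schemes to mechanisms.} Given a $k$-consistent exit scheme, consider the perfect-information game played on its tree. At a node $h$, the mover names either a cell or an exit in $Z^h$. An exit ends the game with that outcome, and a terminal node yields the value of $f$ on it. Let every type name the cell that contains her, whenever there is one, and an arbitrary cell otherwise. This profile implements $f$.

A node $h$ of $i$ is reached by $t$ exactly when $t\in E^h_i$. Opponents never exit along $i$-admissible histories, so every such terminal history that deviates at $h$ has its outcome in $F(h,t)$. The choices in (S3) by which $t$ secures $\lambda(h,t)$ in $k$ moves from $h[t]$ define a plan. Every $i$-admissible terminal history that follows this plan for $k$ steps gives her at least $\lambda(h,t)$. Thus the profile is $k$-step dominant*.

\textbf{Private outcomes.} Fix a default child at each non-terminal node, and modify the game as follows. When an agent exits, her choice is recorded and she never moves again. Play continues to the default child, at that node and at all her later nodes. Suppose that play reaches a terminal node on which $f$ equals $x$. If nobody has exited, the outcome is $x$. Otherwise, by Definition \ref{def:private}, we select an outcome that each agent who exited values like her exit, and that each other agent values like $x$.

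For an agent $i$ who has not exited, an opponent's exit now has the same effect as that opponent's naming the default cell. Every history at which $i$ moves corresponds to a node $h$ of $i$, and it is reached by $t$ exactly when $t\in E^h_i$. Whatever the opponents do, a deviation there gives $t$ at most $\lambda(h,t)$, and following the plan above for $k$ steps gives her at least $\lambda(h,t)$. Thus the truthful profile is $k$-step dominant. Finally, $k$-step implementability always implies $k$-step* implementability. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:deliver}}\label{app:deliver}

We show by backward induction on $g$ that, if $(t,\omega)\in E^g$ and $t$ secures some level $r$ in some number of moves from $g$, then $u^t(f(t,\omega))\geq r$.

In case (S1), we have $f(t,\omega)\in O_i(g)$. In case (S2), apply the induction hypothesis to the child that contains $(t,\omega)$. In case (S3), if $r$ is secured from $g[t]$, apply the induction hypothesis there. Otherwise $r$ is secured by an exit or from another child. Then some element of $F(g,t)$ is worth at least $r$ to $t$, so $\lambda(g,t)\geq r$. By consistency, $t$ secures $\lambda(g,t)$ from $g[t]$, and the induction hypothesis applies again.

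Taking $g=h[t]$ and $r=\lambda(h,t)$ gives the inequality. Since $f(E^{h'})\subset F(h,t)$ for every child $h'\neq h[t]$, condition (\ref{obvious}) follows. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:examples}}\label{app:examples}

(a) The restrictions to $Y$ of the functions in $U_i$ form a convex set $D\subset\mathbb{R}^Y$. If $y,y'\in Y$ are not equivalent, the hyperplane $\{u:u(y)=u(y')\}$ does not contain $D$. There are finitely many such hyperplanes, so strict types are dense in $D$. A strict type close enough to $t$ refines $t$, which gives (i).

For (ii), take the segment between the two strict types. Every type on it strictly prefers $x$ to all of $B$. Each hyperplane meets the segment at most once. Hence finitely many non-strict points divide the segment into intervals, on each of which the ranking of $Y$ is constant. List the two endpoints and one type from each interval, in their order along the segment. Any two neighbors in this list both refine some type $b$ on the segment: take for $b$ the non-strict point between them, or one of the two if they lie in the same interval. Then $\{y\in Y:y\succsim_b x\}$ is a common top set that contains $x$ and is disjoint from $B$.

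(b) All types are strict, which gives (i). For (ii), take a path of swaps in which no pair is swapped twice. Since $x$ is above $B$ at both ends, it is above $B$ all along the path. For two neighbors, the sets of outcomes ranked weakly above $x$ either coincide or differ by the one class that is swapped with the class of $x$. The larger of the two sets, intersected with $Y$, is a common top set as required. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:connected}}\label{app:connected}

Throughout, $Y=f(\Theta)$.

\textbf{Strict types.} We prove (\ref{cover}) for strict $t$ by induction on the depth of $h$. We may assume that $h$ has at least two children. Let $C$ be the cell of $t$ at $h$, and let
\[
R=\{f(b,\omega): b\in\Theta_i\setminus C,\ \omega\in E^h_{-i}\}.
\]
This finite set contains $f(E^{h'})$ for every child $h'\neq h[t]$. Let $x=f(b_0,\omega_0)$ be a favorite element of $t$ in $R$, where $b_0\notin C$ and $\omega_0\in E^h_{-i}$. It suffices to find $z\in Z^h$ with $z\succsim_t x$.

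If $b_0\notin E^h_i$, then $b_0$ and $t$ were separated at an earlier node $g$ of $i$, and $x\in f(E^{g[b_0]})$. The induction hypothesis gives a suitable $z\in Z^g\subset Z^h$.

If $b_0\in E^h_i$, then $x\in Y^h$, and we show that $x$ itself is safe at $h$. Suppose instead that $x\succ_s f(s,\omega)$ for some type $s$ and some $\omega\in E^h_{-i}$. Put
\[
P=\{f(b,\omega):b\in\Theta_i\},\qquad B=\{f(b,\omega):b\in\Theta_i\setminus C\}\subset P\cap R.
\]
By (\ref{sp}), $s$ strictly prefers $x$ to every element of $P$. This remains true if we replace $s$ by a strict type that refines her, so we assume that $s$ is strict. By (\ref{cross}), every type in $C$ weakly prefers some element of $P$ to $x$. Hence $s\notin C$.

No element of $P$ is equivalent to $x$. Since $t$ is strict and $x$ is her favorite in $R$, she strictly prefers $x$ to every element of $B$. So Definition \ref{def:connected}(ii) gives a sequence from $t\in C$ to $s\notin C$. It contains neighbors $b\in C$ and $b'\notin C$, with a common top set $Q$ that contains $x$ and is disjoint from $B$.

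By (\ref{cross}), $f(b,\omega)\succsim_b x$, so $f(b,\omega)\in Q$. On the other hand, $f(b',\omega)\in B$, so $f(b',\omega)\notin Q$. Therefore $f(b,\omega)\succ_{b'}f(b',\omega)$, which contradicts (\ref{sp}).

\textbf{Other types.} Take any $h$, $t$ and $x$ as in (\ref{cover}), and let $t'$ be a strict type that refines $t$. For outcomes in $Y$, $z\succsim_{t'}y$ implies $z\succsim_t y$. If $t'$ is in the cell of $t$ at $h$, the exit found for $t'$ therefore works for $t$.

Otherwise, $t'$ and $t$ are separated at a node $g$ of $i$ that equals or precedes $h$. Pick $\omega\in E^h_{-i}$. Then $f(t,\omega)\in f(E^{g[t]})$ and $g[t]\neq g[t']$. By the strict case, some $z\in Z^g\subset Z^h$ satisfies $z\succsim_{t'}f(t,\omega)$. With (\ref{obvious}), this gives $z\succsim_t f(t,\omega)\succsim_t x$. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:affine}}\label{app:affine}

Take $h$, $t$ and $x$ as in (\ref{cover}), and let $C$ be the cell of $t$. For every $s\in\Theta_i$, put
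\[
\underline{u}(s)=\inf\{u^s(f(s,\omega)):\omega\in E^h_{-i}\}.
\]
Let $W$ be the closure of $\{f(t,\omega):\omega\in E^h_{-i}\}$, and let $M\subset Y^h$ be the closed convex hull of $W\cup\{x\}$. By (\ref{cross}),
\begin{equation}
u^s(x)\leq\underline{u}(s)\ \text{ for } s\in C,\qquad u^s(y)\leq\underline{u}(s)\ \text{ for } s\notin C\text{ and }y\in W. \label{sides}
\end{equation}
Moreover, $t$ weakly prefers every point of $M$ to $x$. So it suffices to find $z\in M$ with $u^s(z)\leq\underline{u}(s)$ for all $s\in\Theta_i$. In both cases below, we use the fact that compact intervals which intersect pairwise have a common point.

\textbf{Case 1: $U_i$ is convex.} Fix $y=f(t,\omega_0)$ with $\omega_0\in E^h_{-i}$. Put $z_\alpha=\alpha x+(1-\alpha)y$ and
\[
A_s=\{\alpha\in[0,1]:u^s(z_\alpha)\leq\underline{u}(s)\}.
\]
Each $A_s$ is a compact interval. By (\ref{sides}), it contains $1$ if $s\in C$, and it contains $0$ if $s\notin C$. It remains to show that $A_s$ meets $A_{s'}$ when $s\in C$ and $s'\notin C$.

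Suppose not. Then some $\alpha\in[0,1]$ lies in neither interval. For $z=z_\alpha$, there are $\omega,\omega'\in E^h_{-i}$ with
\[
z\succ_s f(s,\omega)\succsim_s x\qquad\text{and}\qquad z\succ_{s'}f(s',\omega')\succsim_{s'}y.
\]
Since $z$ is a mixture of $x$ and $y$, we get $y\succ_s x$ and $x\succ_{s'}y$. By convexity, there is a type $b$ whose utility is a mixture of $u^s$ and $u^{s'}$ and who is indifferent among $x$, $y$ and $z$.

If $b\in C$, then $f(s,\omega)\succsim_s f(b,\omega)$ by (\ref{sp}), and $f(s',\omega')\succsim_{s'}f(b,\omega)$ by (\ref{cross}). Both $s$ and $s'$ thus strictly prefer $z$ to $f(b,\omega)$, and so does $b$. Hence $x\succ_b f(b,\omega)$, which contradicts (\ref{sides}).

If $b\notin C$, then $f(s,\omega)\succsim_s f(b,\omega')$ by (\ref{cross}), and $f(s',\omega')\succsim_{s'}f(b,\omega')$ by (\ref{sp}). In the same way we get $y\succ_b f(b,\omega')$, which again contradicts (\ref{sides}).

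\textbf{Case 2: $U_i$ is contained in a line.} Write $u^s=\phi+\beta_s\psi$, where $\phi$ and $\psi$ are continuous affine functions and $\beta_s\in\mathbb{R}$. The sets $M_s=\{z\in M:u^s(z)\leq\underline{u}(s)\}$ are compact and convex. By (\ref{sides}), $x\in M_s$ for $s\in C$, and $W\subset M_s$ for $s\notin C$. For $s\in C$, a minimizer of $u^s$ on $W$ also lies in $M_s$, by (\ref{sp}). Hence any two of the sets $M_s$ intersect.

The compact intervals $\psi(M_s)$ therefore have a common point $c$. Let $z$ minimize $\phi$ on $\{z'\in M:\psi(z')=c\}$. For each $s$, pick $z_s\in M_s$ with $\psi(z_s)=c$. Then $u^s(z)\leq u^s(z_s)\leq\underline{u}(s)$, as required. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}

Outcomes are private, so by Theorem \ref{thm:rp} we may work with exit schemes.

\textbf{Upper bounds.} Let $L$ be a set of literals that contains at least one literal of each variable. We build a tree with a main line of nodes $h_0,g_0,h_1,g_1,\dots,h_K,g_K$, where each $h_q$ belongs to agent 1 and each $g_q$ belongs to agent 2. At each of these nodes some types \emph{leave}, each in a cell of her own, and the remaining types form one cell that continues along the main line.

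The literals in $L$ leave at $h_0$, and the types in $V$ leave at $g_0$. The other literals leave at $h_1$. For $q\geq1$, type $c_q$ leaves at $h_q$ and type $d_q$ leaves at $g_q$. After a type leaves, the other agent names her type at a \emph{side node}, and the tree ends. The continuing child of $g_K$ is terminal, and $f$ equals $(a_e,0)$ there. The only exits are
\[
Z^{h_q}=\{(y_\ell,0):\ell\notin L\},\qquad q=1,\dots,K.
\]

Utilities are $0$ or $1$. So the consistency requirement for a type $t$ at a node $h$ holds, for every $k$, if $F(h,t)$ contains nothing she wants, or if she wants everything in $O_i(h[t])$. One of these is true in each of the following cases.
\begin{itemize}
\item \emph{Side nodes.} The opponent's type is known. By the tables, a type who does not get what she wants cannot get it by another report.
\item \emph{Agent 2 on the main line.} Type $e$ wants nothing. Before $g_q$, no leaving type receives $p_{d_q}$. At $g_q$ this good no longer occurs, because $c_q$ has left. For type $v$ at $g_0$, either $v^+\in L$ and she receives $p_v$ for sure, or $v^-\in L$ and no other cell yields $p_v$.
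\item \emph{Types $c_q$, $w$ and $w'$ on the main line.} The types in $D_{q-1}$ leave before $h_q$. So at $h_q$, the goods that $c_q$ wants no longer occur, and her cell yields $0$. Hence no exit and no cell of a leaving type of agent 1 yields any good $a_\omega$.
\item \emph{Literals on the main line.} If $\ell\in L$, the good $y_\ell$ occurs only in the cell of $\ell$. If $\ell\notin L$, she gives up nothing she wants at $h_0$, and she receives $y_\ell$ for sure at $h_1$.
\end{itemize}

It remains to consider $t_j$ at the nodes $h_q$. If she plans to tell the truth, then within $K$ further moves she either names her type at a side node or passes $h_K$. In both cases, every remaining outcome gives her a good $a_\omega$. So the scheme is $K$-consistent, and $f$ is OSP by Lemmas \ref{lem:deliver} and \ref{lem:known}.

If the formula is satisfiable, let $L$ be the set of false literals of a satisfying assignment. Then $t_j$ secures $1$ in one move. If her next node is a side node, she names her type. If it is on the main line, she takes the exit $(y_\ell,0)$ for a true literal $\ell$ of clause $j$. If she has no next node, she receives $a_e$. So the scheme is $1$-consistent.

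\textbf{Lower bound.} Suppose that the formula is not satisfiable, and that there is a $(K-1)$-consistent exit scheme, whose exits may be lotteries. We say that an outcome \emph{involves} a good if it gives that good with positive probability. By Lemma \ref{lem:deliver}, the tree is obvious.

Call the path of $(w,e)$ the main path, and say that a type \emph{leaves} at the node of this path where she is separated from $w$ or from $e$. Every literal and every $c_q$ leaves, because $f(s,e)\neq f(w,e)$ for these types $s$. Every $\omega\neq e$ leaves, because $f(w,\omega)\neq f(w,e)$. Condition (\ref{obvious}) restricts the order in which they do so.
\begin{enumerate}
\item[(1)] Type $v$ leaves after at least one of $v^+$ and $v^-$. Otherwise she may receive $0$ (against $v^+$), while $e$ may receive $p_v$ (against $v^-$).
\item[(2)] Type $c_q$ leaves after all types in $D_{q-1}$. Otherwise she may receive $0$ (against $e$), while $w$ may receive $a_\omega$ with $\omega\in D_{q-1}$.
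\item[(3)] Type $d_q$ leaves after $c_q$. Otherwise she may receive $0$ (against $w$), while $e$ may receive $p_{d_q}$ (against $c_q$).
\end{enumerate}

Call a literal \emph{early} if she leaves while some type in $V$ is still present. By (1), we can select an early literal of each variable. Declare the selected literals false and the others true. This assignment violates some clause $j$, so all literals of clause $j$ are early. Let $h$ be the last node at which one of them leaves, and let $h^*$ be the node at which $c_K$ leaves. By (2) and (3), $h^*$ follows $h$, at least $K-1$ nodes of agent 1 lie strictly between them, and $d_K$ is still present at $h^*$. We need two more facts.
\begin{enumerate}
\item[(4)] \emph{No outcome in $O_1(h[w])$ involves $y_\ell$ for a literal $\ell$ of clause $j$.} Let $g$ be the node at which $\ell$ leaves. Some $v\in V$ is present at $g$, and $\ell$ receives $0$ against $v$. By Lemma \ref{lem:deliver}, $\lambda(g,\ell)\leq0$. Since $O_1(h[w])\subset O_1(g[w])\subset F(g,\ell)$, the claim follows.
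\item[(5)] \emph{At every node $g$ of agent 1 on the main path, up to and including $h^*$, the types $t_j$ and $w'$ stay with $w$, and no outcome in $F(g,w)$ involves any good $a_\omega$.} Both $e$ and $d_K$ are present at $g$. Type $w$ has utility $0$ against $d_K$, so by Lemma \ref{lem:deliver} no outcome in $F(g,w)$ involves $a_e$. Since $t_j$ and $w'$ receive $a_e$ against $e$, they cannot leave at any such node. Hence $F(g,w')=F(g,w)$. Type $w'$ has utility $0$ against $e$, so no outcome in this set involves $a_\omega$ with $\omega\neq e$ either.
\end{enumerate}

At $h$, type $t_j$ stays with $w$ and gives up $f(\ell,e)$ for some literal $\ell$ of clause $j$. So she must secure $1$ in $K-1$ moves from $h[w]$. At every later node $g$ of agent 1 on the main path, up to $h^*$, all outcomes in $F(g,w)$ are worth $0$ to her, by (4) and (5). At such a node, (S3) can hold only through the child on the main path, which uses up one move. At a node of agent 2, (S2) also passes the requirement to the child on the main path.

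Her $K-1$ moves are therefore used up at a node $g^*$ of the main path that equals or precedes $h^*$. By (S1), every outcome in $O_1(g^*)$ is worth $1$ to her. But this set contains $f(c_K,e)$, which gives agent 1 the null good. This is a contradiction. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:small}}\label{app:small}

Call a node \emph{idle} if it has exactly one child. Suppose that a run of consecutive idle nodes contains two nodes of the same agent $i$. Choose two such nodes, $h$ before $h'$, with no node of $i$ between them. Delete $h$, joining its child to its parent, and add $Z^h$ to the exits at $h'$. We check that the scheme remains $k$-consistent.

The other agents are not affected, and no set $F$ changes except at $h'$. Any level that a type of $i$ secured in $m$ moves from $h$ is now secured in $m$ moves from $h'$. Hence the requirements at earlier nodes still hold, and those at later nodes are unchanged.

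It remains to check $h'$. Take $t\in E^h_i=E^{h'}_i$. Her new level at $h'$ is the larger of her old levels $\lambda(h,t)$ and $\lambda(h',t)$. In the old scheme she secured $\lambda(h,t)$ in $k$ moves from $h'$. Either she did so by an exit at $h'$, in which case $\lambda(h,t)\leq\lambda(h',t)$, or she secured it in at most $k$ moves from the child of $h'$. In both cases, she secures the new level in $k$ moves from that child.

By repeating this step, we obtain a scheme in which every run of idle nodes has length at most $|\I|$. The tree has at most $|\Theta|$ terminal nodes and fewer nodes with two or more children. Each of these is directly preceded by at most one maximal run of idle nodes, which gives the bound. $\blacksquare$

\end{document}
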